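# Adversarial Robustness Speeds Up Agnostic Learning under Gaussian Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of coming within $\epsilon$ of the optimal $\ell_2$-robust error at radius $r$, when the inputs are standard Gaussian in $\mathbb R^d$ and the labels are arbitrary. With no adversary, the statistical query complexity of this task is $d^{\Theta(1/\epsilon^2)}$ for halfspaces. We show that the adversary lowers the exponent. For halfspaces it becomes $\Theta(1/(\epsilon(r+\epsilon)))$, and a proper learner attains it. We then show that the speedup needs no hypothesis class. The optimal robust error over all measurable classifiers can be reached in time $C_{r,\epsilon}\,d^{\tilde O(1/(r^2\epsilon))}$, and every algorithm for that task needs $d^{\tilde\Omega(1/(r^2\epsilon))}$ samples.

## 1 Introduction

Robustness to adversarial examples is usually regarded as a computational burden, and some tasks are easy to learn but hard to learn robustly (Bubeck et al., 2019). This paper shows that the opposite happens in a basic model of learning with noise.

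Let $\mathcal D$ be a distribution on $\mathbb R^d\times\{\pm1\}$. The robust error of a classifier $f$ at radius $r$ is
$$\mathrm{err}_r(f)=\mathbb P_{(x,y)\sim\mathcal D}\big[\exists\,\xi:\ |\xi|\le r,\ f(x+\xi)\ne y\big].$$
Write $\mathsf{OPT}_r\ge\mathsf{AFF}_r\ge\mathsf{BAYES}_r$ for its infimum over origin-centered halfspaces, affine halfspaces, and all Borel classifiers.

Zou, Frei and Gu (2021) analyze adversarial training for marginals that include the Gaussian. They obtain error $\tilde O(\sqrt{\mathsf{OPT}_r})$ with convex losses, and $O(\mathsf{OPT}_r)$ with a sigmoidal loss when the noise rate is $O(r)$. Their evidence that the problem is difficult comes from the case $r=0$. There, reaching $\mathsf{OPT}_0+\epsilon$ under the Gaussian has statistical query (SQ) complexity $d^{\Theta(1/\epsilon^2)}$ (Kalai et al., 2008; Diakonikolas et al., 2021a).

A positive radius, however, handicaps the benchmark as well as the learner. So is $\mathsf{OPT}_r+\epsilon$ really as hard to reach as $\mathsf{OPT}_0+\epsilon$? We show that it is easier.

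1. A proper learner reaches $\mathsf{AFF}_r+\epsilon$ in time $2^{\mathrm{poly}(1/\epsilon)}d^{O(1/(\epsilon(r+\epsilon)))}$. The exponent is optimal for SQ learners, even those that may output any classifier and only compete with $\mathsf{OPT}_r$.
2. A second learner reaches $\mathsf{BAYES}_r+\epsilon$ in time $C_{r,\epsilon}\,d^{\tilde O(1/(r^2\epsilon))}$. An unconditional sample lower bound matches this exponent up to logarithmic factors.

At any fixed small radius, competing with every classifier therefore has an exponent nearly linear in $1/\epsilon$. At radius zero, halfspaces alone have a quadratic one. We know of no earlier result that identifies either robust exponent.

### 1.1 Additional Related Work

The closest algorithms bound the clean error and the mass near the decision boundary separately. Lange and Vasilyan (2025) compete with halfspaces and obtain boundary mass $O(r+\epsilon)$ in time $d^{\tilde O(1/\epsilon^2)}$. Lange, Marcussen and Vasilyan (2026) compete with classifiers whose boundary mass is at most $Kr$ for every $r$. They obtain boundary mass $O(Kr)$ in time $d^{\tilde O(K^2/\epsilon^2+K^4r^2/\epsilon^4)}$. In both cases the implied bound on excess robust error does not vanish with $\epsilon$. The distribution-free learner of Diakonikolas, Kane and Manurangsi (2020) relaxes the radius.

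For $r=0$, proper learners are due to Diakonikolas et al. (2021b) and to Tikhonov and Vasilyan (2026), whose exponent is $O(\log(1/\epsilon)/\epsilon^2)$. Pesenti et al. (2026) obtain exponent $\tilde O(\Gamma^2/\epsilon^2)$ for classes of surface area $\Gamma$. Smoothed agnostic learning (Chandrasekaran et al., 2024; Diakonikolas and Kane, 2026) also permits smaller exponents, but it perturbs only the benchmark. Here the learner faces the same adversary as the benchmark.

We borrow several tools.

- For halfspaces, the search over Hermite directions follows Diakonikolas et al. (2022). Our minorant is of Beurling–Selberg type, and periodic hard instances appear in Diakonikolas, Kane and Ren (2023).
- For general classifiers, we use the duality between robust error and transport (Bhagoji et al., 2019; Pydi and Jog, 2021) and randomized smoothing (Cohen et al., 2019).
- Correcting a label model until it passes a family of tests comes from Trevisan et al. (2009) and Hébert-Johnson et al. (2018). Applying the heat flow along a transport path appears in Monsaingeon et al. (2023).

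### 1.2 Notation

Throughout, $x$ has the standard Gaussian law $\gamma$, $d\ge2$ and $0\le r\le1/8$. The accuracy $\epsilon$ is below a universal constant, and $1/\epsilon$ is an integer. We write $|\cdot|$ for the Euclidean norm and for the mass of a measure, and $d_X$ for the distance to a set $X$.

Norms, inner products, integrals and densities on $\mathbb R^d$ refer to $\gamma$. The one-dimensional Gaussian density and distribution function are $\varphi$ and $\Phi$. The map $\mathrm{clip}$ truncates to $[0,1]$. The letters $c,C$ denote universal constants.

The projection of $f$ onto polynomials of degree at most $k$ is $f^{\le k}$. A *$t$-step* from $x$ is $e^{-t}x+\sqrt{1-e^{-2t}}\,g$ with $g\sim\gamma$, and $T_tf(x)$ is the mean of $f$ after a $t$-step. The operator $T_t$ multiplies Hermite degree $j$ by $e^{-jt}$.

A statistical query returns the mean of a $[-1,1]$-valued function of $(x,y)$ up to a given tolerance. Real arithmetic and scalar Gaussian sampling have unit cost.

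### 1.3 Paper Organization

Section 2 treats halfspaces, Section 3 treats arbitrary classifiers, and Section 4 concludes. Deferred proofs are in Appendices A and B.

## 2 Robust Learning with Halfspaces

An affine halfspace has $\mathrm{err}_r(w,b)=\mathbb P[y(w\cdot x+b)\le r|w|]$. Split a unit vector as $w=u+v$ with $u\perp v$, and think of $u$ as the part already found.

If $v$ is invisible at degree $k$, it can improve the margin by only about $|v|/\sqrt k$. Dropping $v$ reduces the required margin by about $r|v|^2/2$. The net value of a hidden direction is thus $O(1/(rk))$, compared with $O(1/\sqrt k)$ at $r=0$.

To make this precise, put $k=\lceil C/(\epsilon(r+\epsilon))\rceil$, $\tau=k^{-3}$, and
$$\Gamma(\omega)=\mathbb E\big[y\,e^{i\omega u\cdot x}\big(e^{i\omega v\cdot x}-e^{-\omega^2|v|^2/2}\big)\big].$$

**Lemma 2.1.** *Suppose $v\ne0$ and $|\Gamma(\omega)|\le\tau$ whenever $|\omega|\le\sqrt k/|v|$. Then $\inf_{b'}\mathrm{err}_r(u,b')\le\mathrm{err}_r(w,b)+\epsilon$ for every $b$.*

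The proof is in Appendix A.1. When the hypothesis fails, low-degree moments reveal a direction correlated with $v$. For a unit vector $a$, let $H_j$ be the degree-$j$ Hermite tensor on $a^\perp$. We normalize it so that $\langle H_j(x),e^{\otimes j}\rangle=h_j(e\cdot x)$ for unit $e\perp a$, where $h_j$ is the orthonormal Hermite polynomial.

> **Algorithm 1.** Set $\alpha=\epsilon^2\tau/8$. Grow trees of depth $\lceil4/\alpha^2\rceil+1$ from the roots $\pm e_1$. At a node $a$, do the following for every $\omega'\in(\tau/4)\mathbb Z$ with $|\omega'|\le\sqrt k/\epsilon^2$.
>
> 1. Flatten the tensors $\mathbb E[ye^{i\omega'a\cdot x}H_j(x)]$, $1\le j\le3k$, along their first index, and concatenate them into a matrix $V$.
> 2. Compute an estimate $\hat V$ with Frobenius error at most $\tau/4$.
> 3. For each member $z$ of an orthonormal eigenbasis of $\mathrm{Re}\,\hat V\hat V^*$ with eigenvalue at least $\tau^2/32$, add the children $(a\pm\alpha z)/\sqrt{1+\alpha^2}$.
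>
> Estimate $\mathrm{err}_r(a,b)$ to accuracy $\epsilon$ for all nodes $a$ and all $b\in\epsilon\mathbb Z\cap[-1/\epsilon,1/\epsilon]$. Return the best pair.

**Theorem 2.2.** *In time $2^{\mathrm{poly}(1/\epsilon)}d^{O(1/(\epsilon(r+\epsilon)))}$ and with probability at least $9/10$, one can find an affine halfspace with robust error at most $\mathsf{AFF}_r+\epsilon$.*

*Proof.* It suffices to obtain excess error $O(\epsilon)$. Bessel's inequality gives $\|V\|_F\le1$, so $M=\mathrm{Re}\,\hat V\hat V^*$ has trace at most $2$. Each node therefore has $\mathrm{poly}(1/\epsilon)$ children. With fresh samples at each node, Chebyshev's inequality makes all estimates accurate within the stated time.

Fix a near-optimal $(w,b)$ with $|w|=1$. At a node with $a\cdot w\ge0$, put $u=(a\cdot w)a$ and $v=w-u$. If $|v|\le\epsilon^2$, then
$$\mathrm{err}_r(u,b)\le\mathbb P[y(w\cdot x+b)\le r+\epsilon]+\mathbb P[|v\cdot x|>\epsilon]\le\mathrm{err}_r(w,b)+2\epsilon.$$
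In this case, and whenever Lemma 2.1 applies, some grid bias at $a$ has excess error $O(\epsilon)$. Indeed, the error is $1$-Lipschitz in the bias, and the ends of the grid approximate the constant classifiers.

Otherwise $|\Gamma(\omega)|>\tau$ for some $|\omega|\le\sqrt k/|v|$. Round $\omega(a\cdot w)$ toward zero to a grid point $\omega'$. This changes the expectation defining $\Gamma$ by at most $\tau/4$.

The squared moduli of the Hermite coefficients of $e^{i\omega v\cdot x}$ form a Poisson law with mean $\omega^2|v|^2\le k$. Their sum beyond degree $3k$ is at most $e^k2^{-3k}\le\tau^2/16$. With $\hat v=v/|v|$, Cauchy–Schwarz gives $|\hat v^\top V|\ge\tau/2$, and hence $\hat v^\top M\hat v\ge\tau^2/16$.

Some retained eigenvector thus has $|z\cdot\hat v|\ge\tau/8$, so $|z\cdot w|\ge\alpha$. One of its children $a'$ satisfies
$$a'\cdot w\ge\frac{a\cdot w+\alpha^2}{\sqrt{1+\alpha^2}}\ge a\cdot w+\frac{\alpha^2}4.$$
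This can happen at most $4/\alpha^2$ times in a row. ∎

After truncating the Hermite polynomials, Algorithm 1 uses only statistical queries. Among such algorithms its exponent is optimal.

**Theorem 2.3.** *For all sufficiently large $d$, any SQ learner that outputs a classifier with robust error at most $\mathsf{OPT}_r+\epsilon$ with probability $2/3$ makes at least $d^{c/(\epsilon(r+\epsilon))}$ queries or uses tolerance at most $d^{-c/(\epsilon(r+\epsilon))}$.*

**Remark 2.4.** The bias is essential. If the output must be an origin-centered halfspace, as in the algorithms of Zou, Frei and Gu, the lower bound has exponent $c/\epsilon^2$ at every radius.

Both lower bounds are proved in Appendix A.2.

## 3 Robust Learning with Arbitrary Classifiers

We now remove the hypothesis class. In this section $r>0$.

**Theorem 3.1.** *There is an algorithm with running time*
$$C_{r,\epsilon}\,d^{\,O\left(\log^2(1/(r\epsilon))/(r^2\epsilon)\right)}$$
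*that, with probability at least $9/10$, outputs $G:\mathbb R^d\to[0,1]$ satisfying*
$$\mathbb P\big[\exists\,|\xi|\le r:\ y\,(G(x+\xi)-\tfrac12)<\tfrac14\big]\le\mathsf{BAYES}_r+\epsilon.$$
*At any point, $G$ can be evaluated to within $1/8$ with confidence $1-\delta$ in the same time multiplied by $\log(2/\delta)$.*

In particular, $\mathrm{sign}(G-\frac12)$ has robust error at most $\mathsf{BAYES}_r+\epsilon$. The next theorem, proved in Appendix B.4, makes no computational assumption.

**Theorem 3.2.** *For all sufficiently large $d$, any learner that reaches $\mathsf{BAYES}_r+\epsilon$ with probability $2/3$ needs $d^{\,c/(r^2\epsilon\log(1/(r\epsilon)))}$ samples.*

Here is the idea behind Theorem 3.1. A matching of oppositely labeled points at distance at most $2r$ certifies a lower bound on the robust error. We compute one for a model of the labels, and must check that it remains a certificate for the true labels. Checking at spatial resolution $r\epsilon$ would require degree about $(r\epsilon)^{-2}$.

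Instead we split the matching into *tight* pieces, in which no cross distance is much shorter than the matched distances. Two matched pairs with midpoints $m,m'$ satisfy
$$|x-z'|^2+|x'-z|^2\le|x-z|^2+|x'-z'|^2+2|m-m'|^2.$$
Suppose they lie in one tight piece, and a competitor is robustly correct at radius $(1+\epsilon)r$ on both $x$ and $z'$. Then the inequality forces $|m-m'|\gtrsim r\sqrt\epsilon$. So it should suffice to check the midpoints of each piece at resolution $r\sqrt\epsilon$, which takes degree about $1/(r^2\epsilon)$. We now carry this out with a smoothed matching that can be computed.

**Parameters.** Put $\eta=(r\epsilon)^{20}$ and $\theta=\epsilon\eta/5$. Let $\mathcal L=\{0,\eta,2\eta,\dots,\ell^*\}$, where $\ell^*$ is the least multiple of $\eta$ that is at least $4r^2+\eta$. These levels represent squared lengths. Set
$$N=(\lceil1/\theta\rceil+1)^2,\qquad t=\frac{r^2\epsilon}{16\log(N/\epsilon^2)},\qquad k=\Big\lceil\frac{\log(N^2/\epsilon^3)}{t}\Big\rceil.$$
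The last parameter $s>0$ is taken sufficiently small in terms of $r$ and $\epsilon$. Here and in Appendices B.1–B.2, $o(1)$ tends to zero as $s\to0$, at a rate that depends only on $r$ and $\epsilon$. The degree $k$ does not depend on $s$.

**The matching.** Let $p_\pm(x)=\mathbb P[y=\pm1\mid x]$. The model is a function $q_+:\mathbb R^d\to[0,1]$, with $q_-=1-q_+$. Let $P_0$ be the law of $(x,m,z)$, where $m\sim\gamma$ and $x,z$ are independent $s$-steps from $m$. For functions $a,b\ge0$ define
$$\mathcal E(a,b)=\langle q_+,a\rangle+\langle q_-,b\rangle+\frac12\sum_{\ell\in\mathcal L}e^{\ell/(8s)}\,\mathbb E_{P_0}\big(1-\epsilon\ell-a(x)-b(z)\big)_+^2,$$
$$W(x,z)=\sum_{\ell\in\mathcal L}e^{\ell/(8s)}\big(1-\epsilon\ell-a(x)-b(z)\big)_+.$$
The matching is the measure $\pi=W\cdot P_0$. Let $\mu_+,\mu_-$ be the densities of its $x$- and $z$-marginals.

The functional $\mathcal E$ is convex, has gradient $(q_+-\mu_+,\,q_--\mu_-)$, and is $L$-smooth for $L=2\sum_\ell e^{\ell/(8s)}$. Starting from $a=b=1$, run $\lceil2L/s^2\rceil$ projected gradient steps of size $1/L$. The iterates stay in $[0,1]$, because $\mu_+\le L(1-a)$ and $\mu_-\le L(1-b)$.

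A step of length $\delta$ lowers $\mathcal E$ by at least $L\delta^2/2$. The update is nonexpansive, so the step lengths do not increase. At the last iterate, $\min\{La,\,q_+-\mu_+\}$ and $\min\{Lb,\,q_--\mu_-\}$ therefore have $L_2$ norm at most $s$. Since $a(x)+b(z)\le1$ holds $\pi$-almost everywhere, we obtain
$$\mathcal E(a,b)\le1,\qquad\|(\mu_\pm-q_\pm)_+\|_2\le s,\qquad\langle q_+,a\rangle+\langle q_-,b\rangle\le|\pi|+2s.\tag{1}$$

**The tests.** The tents $\omega_i(u)=(1-|u/\theta-i|)_+$, $0\le i\le\lceil1/\theta\rceil$, sum to $1$ on $[0,1]$. For $\kappa=(i,j)$ put
$$W_\kappa(x,z)=W(x,z)\,\omega_i(a(x))\,\omega_j(b(z)),\qquad\pi_\kappa=W_\kappa\cdot P_0.$$
This splits $\pi$ into $N$ pieces. Let $\rho_\kappa^+[v]$ and $\rho_\kappa^-[v]$ be the densities of $m$ under $v(x)\pi_\kappa$ and $v(z)\pi_\kappa$, and let $\rho_\kappa=\rho_\kappa^\pm[1]$. Define
$$\chi_\kappa=\mathrm{clip}\Big(2-\frac\epsilon NT_t\rho_\kappa\Big),\qquad Q_\kappa^\pm v=\chi_\kappa\,T_t\rho_\kappa^\pm[v],\qquad w_\pm=\frac{p_\pm+\epsilon}{q_\pm+\epsilon}.$$
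The cutoff ensures that $\|Q_\kappa^\pm v\|_\infty\le(2N/\epsilon)\|v\|_\infty$. The tests are
$$|\langle p_+-q_+,\,a-b\rangle|\le\epsilon,\qquad\big\|\big(Q_\kappa^\pm(w_\pm-1)\big)^{\le k}\big\|_2\le\frac\epsilon N\quad\text{for all $\kappa$ and both signs}.\tag{2}$$

We need three lemmas, which are proved in Appendices B.1–B.3. The first turns $a$ and $b$ into classifiers.

**Lemma 3.3 (Rounding).** *Let $0<\ell\in\mathcal L$. Suppose $\alpha,\beta:\mathbb R^d\to[0,1]$ satisfy $a(x)+b(z)\le1-\epsilon\ell-\theta$ whenever $\alpha(x)\beta(z)>0$. Put*
$$\lambda=\frac{\sqrt2}{\theta}e^{-\ell/(16s)},\qquad G=T_s\Big(\frac{T_s\alpha}{T_s\alpha+T_s\beta+\lambda}\Big).$$
*Let $C_\pm$ be the set of points such that $\pm(G-\frac12)\ge\frac14$ on the surrounding closed ball of radius $\frac12\sqrt{\ell-\eta}$. Then $\int_{C_+^c}\alpha+\int_{C_-^c}\beta=o(1)$.*

**Lemma 3.4 (Certificate).** *If (2) holds, then $\mathsf{BAYES}_{(1+\epsilon)r}\ge|\pi|-O(\epsilon)$.*

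**Lemma 3.5 (Continuity).** $\mathsf{BAYES}_{(1+\epsilon)r}\le\mathsf{BAYES}_r+8\epsilon$.

> **Algorithm 2.** Start from $q_+=1/2$.
>
> 1. Form $a$, $b$ and the pieces $\pi_\kappa$ for the current model.
> 2. Estimate the quantities in (2). If an estimate exceeds half its threshold, correct $q_+$ as in the proof below and return to step 1.
> 3. For $u\in\{0,\epsilon,\dots,1-\epsilon\}$, put $\alpha_u=\mathrm{clip}(1+\frac{u-a}\epsilon)$ and $\beta_u=\mathrm{clip}(1+\frac{1-4\epsilon-u-b}\epsilon)$. Choose $u$ to minimize $\langle p_+,1-\alpha_u\rangle+\langle p_-,1-\beta_u\rangle$ to within $\epsilon$.
> 4. Output the function $G$ of Lemma 3.3 for $\alpha_u$, $\beta_u$ and $\ell^*$.

*Proof of Theorem 3.1.* Again it suffices to obtain excess error $O(\epsilon)$. In this proof a *constant* may depend on $r$ and $\epsilon$, but not on $d$ or $\mathcal D$.

**Error.** Suppose (2) holds. If $\alpha_u(x)\beta_u(z)>0$, then $a(x)+b(z)<1-2\epsilon$, so Lemma 3.3 applies. Its radius is at least $r$. The probability in the theorem is thus at most the objective of step 3 plus $o(1)$.

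The average of that objective over $u$ is at most $\langle p_+,a\rangle+\langle p_-,b\rangle+5\epsilon$. By (2) and (1), this is at most $|\pi|+O(\epsilon)$. Lemmas 3.4 and 3.5 bound it by $\mathsf{BAYES}_r+O(\epsilon)$.

**Evaluation.** Functions are stored as formulas. Call $f$ *evaluable* if it is bounded by a constant and, for every constant $\zeta>0$, a randomized routine approximates it at any point with expected absolute error $\zeta$, in time a constant multiple of $d^{O(k)}$. Truncated polynomials of degree $k$ are evaluable.

Suppose $f_1,\dots,f_j$ are evaluable, $F$ is an explicit Lipschitz function, and $x_1,\dots,x_j$ are generated from $x$ by Gaussian steps. Then $x\mapsto\mathbb EF(f_1(x_1),\dots,f_j(x_j))$ is evaluable, by averaging a constant number of calls of constant accuracy. This does not increase the exponent of $d$. If $q_+$ is evaluable, a constant number of these operations produce $a$, $b$, $\chi_\kappa$ and $G$.

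**Testing.** Draw $(x,y)\sim\mathcal D$, an $s$-step $m$ from $x$, an $s$-step $z$ from $m$, and a $t$-step $m'$ from $m$. The coefficient of $Q_\kappa^+(w_+-1)$ on an orthonormal Hermite polynomial $h$ is
$$\mathbb E\Big[\frac{\mathbf 1\{y=1\}-q_+(x)}{q_+(x)+\epsilon}\,W_\kappa(x,z)\,\chi_\kappa(m')\,h(m')\Big].$$
The weight in front of $h(m')$ is bounded by a constant, and $m'\sim\gamma$. By Bessel's inequality, evaluating the weight with bias $\zeta$ biases the entire coefficient vector by at most $\zeta$ in norm. Hence a constant multiple of $(d+1)^k$ fresh samples estimates the vector to within $\epsilon/(8N)$, with any constant confidence.

The other sign is symmetric. We estimate the scalar in (2) to within $\epsilon/8$. So (2) holds when the loop ends.

**Correction.** Suppose the estimated vector has norm above $\epsilon/(2N)$. Normalizing it gives a polynomial $P$ with $\|P\|_2=1$ and $\langle Q_\kappa^\pm(w_\pm-1),P\rangle\ge\epsilon/(4N)$. The first factor is bounded by $2N/\epsilon^2$, so truncating $P$ at a large constant gives $\bar P$ with at least half this correlation. The function
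$$\psi=\pm(q_\pm+\epsilon)^{-1}(Q_\kappa^\pm)^*\bar P$$
is evaluable, since for example $(Q_\kappa^+)^*\bar P(x)=\mathbb E[W_\kappa(x,z)\chi_\kappa(m')\bar P(m')\mid x]$. It satisfies $\langle p_+-q_+,\psi\rangle\ge\epsilon/(8N)$. If the scalar test fails, take $\psi=\pm(a-b)$ instead.

Replace $q_+$ by $\mathrm{clip}(q_++\zeta\psi)$ for a small constant $\zeta$. This lowers $\|p_+-q_+\|_2^2$ by a positive constant. The loop therefore ends after a constant number of rounds, every model is evaluable, and a union bound covers all estimates. Finally, $k=O(\log^2(1/(r\epsilon))/(r^2\epsilon))$. ∎

## 4 Conclusion and Future Work

A Euclidean adversary of fixed radius changes the dimension exponent of Gaussian agnostic learning from quadratic to linear in $1/\epsilon$. For halfspaces we determined the SQ exponent up to constants. For arbitrary classifiers we determined the time and sample exponents up to a factor $O(\log^3(1/(r\epsilon)))$.

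These results concern the power of $d$. The dimension-free factors, especially $C_{r,\epsilon}$, are very large, and the algorithms are not practical. It would be interesting to reduce them, to treat other norms and marginals, and to learn whether adversarial training with a bias term enjoys the same speedup.

## A Proofs for Halfspaces

### A.1 Proof of Lemma 2.1

Let $\sigma=|v|$ and $\Omega=\sqrt k/\sigma$, and let $g$ be an independent standard normal. Put
$$Z=y(w\cdot x+b),\qquad Z'=y(u\cdot x+\sigma g+b).$$
The real parts of their characteristic functions do not involve $y$ and are equal. The imaginary parts differ by at most $|\Gamma(\omega)|$. Also $\mathbb E|Z-Z'|\le2\sigma$. So on $[-\Omega,\Omega]$ the characteristic functions differ by at most $\min\{\tau,2\sigma|\omega|\}\le\sqrt{2\tau\sigma|\omega|}$.

For $j=4,6$, let $K_j$ be the probability density proportional to $(\sin(s/j)/s)^j$. Its Fourier transform is supported in $[-1,1]$. Define
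$$F(s)=\int_s^\infty K_6-C_1\int_{s-1}^{s+1}K_4.$$
The first integral is $\mathbf 1\{s\le0\}+O((1+|s|)^{-5})$, and the second is $\Theta((1+|s|)^{-4})$. For suitable constants $C_1,C_2$ we thus have
$$0\le\mathbf 1\{s\le0\}-F(s)\le C_2(1+|s|)^{-4}.$$
Fourier inversion of the integrable function $F'$ gives
$$\big|\mathbb EF(\Omega(Z-r))-\mathbb EF(\Omega(Z'-r))\big|\le C\int_0^\Omega\frac{\sqrt{\tau\sigma\omega}}{\omega}\,d\omega=O(1/k).$$
Consequently,
$$\mathbb P[Z\le r]\ge\mathbb P[Z'\le r]-C_2\,\mathbb E(1+\Omega|Z'-r|)^{-4}-O(1/k).\tag{3}$$

The density $f$ of $Z'$ is a mixture of Gaussian densities of variance $\sigma^2$. Put $L=k^{1/4}$. Splitting the components according to whether their mean is within $L\sigma$ of $s$ shows that
$$f(s)\le5f(s')+e^{-L^2/2}/\sigma\qquad\text{if }|s-s'|\le\sigma/L.$$
Let $\Delta=5C_2/\Omega$, which is at most $\sigma/(2L)$ for large $k$. Averaging over $s'\in(r-\Delta,r]$ bounds $f$ on $|s-r|\le\sigma/(2L)$. Outside this interval, $(1+\Omega|s-r|)^{-4}\le16/k$. It follows that
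$$C_2\,\mathbb E(1+\Omega|Z'-r|)^{-4}\le\mathbb P[r-\Delta<Z'\le r]+O(1/k).$$
With (3), this gives $\mathbb P[Z'\le r-\Delta]\le\mathrm{err}_r(w,b)+O(1/k)$.

Now $\mathbb E_g\,\mathrm{err}_r(u,b+\sigma g)=\mathbb P[Z'\le r|u|]$. We have $f\le1$, because $yZ'$ is normal with variance $1$. Since $|u|^2+\sigma^2=1$, Cauchy–Schwarz gives $r|u|+\Delta\le\sqrt{r^2+25C_2^2/k}$. The excess error is therefore at most
$$O(1/k)+\sqrt{r^2+25C_2^2/k}-r\le\epsilon.\qquad∎$$

### A.2 Proofs of Theorem 2.3 and Remark 2.4

**A reference distribution.** Let $\mathcal D_0$ have $\mathbb E[y\mid x]=\tanh(4rx_1)$. The joint densities of $(x_1,y=\pm1)$ are $m_\pm(t)=\varphi(t)/(1+e^{\mp8rt})$.

The function $R(b)=\mathbb P[y(x_1-b)\le r]$ is even, with $R'(b)=m_+(b+r)-m_-(b-r)$ and $|R''|\le Cr$. The logarithm of $m_+(b+r)/m_-(b-r)$ vanishes at $0$. For $b\ge0$ its derivative is at least $-2r+8r/(1+e^{8r^2})\ge0$. So $\mathrm{sign}(x_1)$ is the Bayes rule for the shifted example $x-yre_1$, and every classifier satisfies
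$$\mathbb P_{\mathcal D_0}[f(x-yre_1)\ne y]\ge R(0).\tag{4}$$

**Planted distributions.** Let $a=C_3\epsilon$, and let $n$ be the largest even integer below $c_3/(\epsilon(r+\epsilon))$. We choose $C_3$ large and then $c_3$ small, so that in particular $na^2\le1$.

For $S\subseteq\{2,\dots,d\}$ of size $n$, put $w=e_1+a\mathbf 1_S$ and $A=r|w|$. Choose $\beta\in\{4,8\}$ so that $\omega=\beta/a$ satisfies $|\cos\omega A|\ge1/2$. This is possible because $\max\{|\cos u|,|\cos2u|\}\ge1/2$.

Write $e^{i\beta x_j}=\mu+\chi_j$, where $\mu=e^{-\beta^2/2}$ and $\mathbb E\chi_j=0$. Define
$$\Psi_S=\sum_{I\subseteq S,\ |I|>n/2}\mu^{n-|I|}\prod_{j\in I}\chi_j,\qquad G_S=\frac{\mathrm{sign}(\cos\omega A)}{2e^2}\,e^{-x_1^2/2}\,\mathrm{Im}\big(e^{i\omega x_1}\Psi_S\big).$$
The terms with $|I|\le n/2$ have total modulus at most $(8\mu)^{n/2}\le2^{-n}$. Hence $e^{i\omega x_1}\Psi_S$ is uniformly within $2^{-n}$ of $e^{i\omega w\cdot x}$. In particular $|G_S|\le e^{-2-x_1^2/2}\le1-\tanh|x_1|$, so we may define $\mathcal D_S$ by $\mathbb E[y\mid x]=\tanh(4rx_1)+G_S(x)$.

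Under $\mathcal D_0$, the robust error of $w$ is at most
$$\mathbb E\,R(a\sqrt n\,g)+(A-r)\le R(0)+Crna^2\le R(0)+\epsilon.$$
Passing to $\mathcal D_S$ lowers it by $\frac12\mathbb E[G_S\,\mathrm{sign}(w\cdot x)\mathbf 1\{|w\cdot x|>A\}]$. Under the weight $e^{-x_1^2/2}$, the variable $w\cdot x$ has density $\nu$ equal to $2^{-1/2}$ times that of $N(0,\frac12+na^2)$. Two integrations by parts give
$$\int_A^\infty\nu(u)\sin(\omega u)\,du=\frac{\nu(A)\cos\omega A}{\omega}+O(\omega^{-2}).$$
The decrease is thus at least $ca-O(a^2+2^{-n})\ge4\epsilon$. So $\mathsf{OPT}_r\le R(0)-3\epsilon$ under $\mathcal D_S$.

**Queries.** For large $d$, a greedy choice gives $d^{n/2}$ sets $S$ with pairwise intersections of size at most $n/2$. Their functions $G_S$ are orthogonal, since each term of $G_S$ has a mean-zero factor in a coordinate out of reach of $G_{S'}$.

A query $F_0(x)+yF_1(x)$ has means under $\mathcal D_S$ and $\mathcal D_0$ that differ by $\langle F_1,G_S\rangle$. By Bessel's inequality, the difference exceeds $\delta$ in absolute value for at most $\delta^{-2}$ sets.

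Take a learner with at most $d^{n/8}$ queries of tolerance at least $d^{-n/8}$. Fix its randomness and answer according to $\mathcal D_0$. Treat the event in (4) for its output as one more query, with tolerance $\epsilon$. For all but $d^{3n/8}+\epsilon^{-2}$ sets $S$, every answer is valid for $\mathcal D_S$ and the output has robust error at least $R(0)-\epsilon$. Averaging over the randomness and over $S$ proves the theorem.

For the remark, use $\mathbb E[y\mid x]=0$ as the reference. Every origin-centered halfspace then has robust error exactly $\Phi(r)$. The constraint $Crna^2\le\epsilon$ disappears, so we may take $n=\Theta(\epsilon^{-2})$. The last query is now the robust loss of the output. ∎

## B Proofs for Arbitrary Classifiers

We use four known facts.

**(F1) The integral maximum principle** (Grigor'yan, 2009, Chapter 12). For measurable $X$ and $\tau>0$, we have $\int(T_\tau\mathbf 1_X)^2e^{d_X^2/(2\tau)}\le1$. Put $M_\ell(X,Z)=\{d_X^2+d_Z^2<\ell/2\}$. Cauchy–Schwarz gives
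$$\int_{M_\ell(X,Z)^c}T_\tau\mathbf 1_X\;T_\tau\mathbf 1_Z\le e^{-\ell/(8\tau)}.\tag{5}$$
The set $M_\ell$ is empty for $\ell=\mathrm{dist}(X,Z)^2$, which yields the Davies–Gaffney bound
$$\langle T_\tau\mathbf 1_X,T_\tau\mathbf 1_Z\rangle\le e^{-\mathrm{dist}(X,Z)^2/(8\tau)}.\tag{6}$$

**(F2) Smoothing** (Bakry and Ledoux, 1996; Cohen et al., 2019). If $0\le g\le1$, then $\Phi^{-1}(T_sg)$ is $(2s)^{-1/2}$-Lipschitz, unless $T_sg$ is identically $0$ or $1$.

**(F3) Matching duality** (Strassen, 1965; see also Pydi and Jog, 2021). Let $\nu_\pm$ be finite Borel measures. The largest mass of a measure on $\{|x-z|\le u\}$ with marginals at most $\nu_\pm$ equals $\inf\{\nu_+(E_+^c)+\nu_-(E_-^c)\}$, taken over compact $E_\pm$ at distance greater than $u$.

In particular, suppose the masses are equal and $\nu_+(E)\le\nu_-(d_E\le u)+\zeta$ for every closed $E$. Then some coupling puts mass at most $\zeta$ on $\{|x-z|>u\}$.

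**(F4) Displacement interpolation** (McCann, 1997). If $\nu_\pm\le\gamma$ have equal mass, then under their optimal quadratic coupling the law of $(1-u)x+uz$ is at most $\gamma$, for all $u\in[0,1]$. This follows from McCann's change of variables formula and the log-concavity of $\gamma$ and of the determinant.

### B.1 Proof of Lemma 3.3

Write $U=T_s\alpha$ and $V=T_s\beta$. The level-$\ell$ term of $\mathcal E\le1$ gives $\langle U,V\rangle=\mathbb E_{P_0}[\alpha(x)\beta(z)]\le\lambda^2$. By self-adjointness of $T_s$,
$$\langle\alpha,1-G\rangle+\langle\beta,G\rangle=\int\frac{2UV+\lambda U}{U+V+\lambda}\le\int\sqrt{UV}+\lambda\le2\lambda.$$
If $x\notin C_+$, then (F2) implies
$$1-G(x)\ge\Phi\Big(-1-\sqrt{\tfrac{\ell-\eta}{8s}}\Big)\ge\exp\Big(-\frac{\ell-\eta}{16s}-O(s^{-1/2})\Big).$$
The same bound holds for $G$ outside $C_-$. By Markov's inequality, the two integrals in the lemma sum to at most $3\theta^{-1}\exp(-\eta/(16s)+O(s^{-1/2}))=o(1)$. ∎

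### B.2 Proof of Lemma 3.4

Fix a nonzero piece $\kappa=(i,j)$. It lives on $X\times Z$, where $X=\{|a-i\theta|<\theta\}$ and $Z=\{|b-j\theta|<\theta\}$.

**Step 1: the piece is tight.** Let $\ell$ be the largest level with $1-\epsilon\ell>(i+j-2)\theta$. Higher levels contribute nothing to $W$ on $X\times Z$, so
$$\pi_\kappa\le|\mathcal L|\,e^{\ell/(8s)}P_0.\tag{7}$$
On $X\times Z$ we also have $a+b<1-\epsilon\ell+4\theta=1-\epsilon(\ell-\eta)-\theta$. Apply Lemma 3.3 at level $\ell-\eta$ to $\mathbf 1_X$ and $\mathbf 1_Z$. After removing sets of Gaussian measure $o(1)$, we obtain $X'\subseteq X$ and $Z'\subseteq Z$ with
$$\mathrm{dist}(X',Z')^2\ge\ell-2\eta.\tag{8}$$
If $\ell<2\eta$, this holds without removing anything.

Also remove $\{\mu_+>2\}$ from $X'$ and $\{\mu_->2\}$ from $Z'$. By (1), all the removed sets carry $\pi$-mass $o(1)$.

**Step 2: an envelope for the midpoints.** Let $E_1\subseteq X'$ and $E_2\subseteq Z'$. Let $\pi'$ be the restriction of $\pi_\kappa$ to $\{x\in E_1,\ z\in E_2\}$, and let $\rho'$ be the density of its $m$-marginal. We claim that for $\tau\in\{t,2t\}$,
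$$\Big\|\Big(T_\tau\rho'-4e^{\ell/(16\tau)}\sqrt{T_\tau\mathbf 1_{E_1}\,T_\tau\mathbf 1_{E_2}}\Big)_+\Big\|_1\le\epsilon^2|\pi_\kappa|+o(1).\tag{9}$$

For every closed $E$, (5) and (7) give
$$\pi'\big[x\in E,\ m\notin M_{\ell+\eta}(E\cap E_1,E_2)\big]\le|\mathcal L|e^{-\eta/(8s)}=o(1).$$
If $m$ lies in $M_{\ell+\eta}(E\cap E_1,E_2)$, there are $x_0\in E\cap E_1$ and $z_0\in E_2$ with
$$\tfrac12|x_0-z_0|^2+2\big|m-\tfrac{x_0+z_0}2\big|^2=|m-x_0|^2+|m-z_0|^2<\tfrac12(\ell+\eta).$$
By (8), it follows that $d_E(m)\le u:=\frac12\sqrt\ell+2\sqrt\eta$.

So (F3) couples the $x$- and $m$-marginals of $\pi'$ within distance $u$, up to mass $o(1)$. The same holds for $z$ and $m$. Glue the two couplings along $m$ and discard the exceptional mass. We obtain a measure $\tilde\pi$ whose three marginals are at most those of $\pi'$, and whose mass is $|\pi'|-o(1)$.

Write $\bar m=(x+z)/2$. By (8) and the identity above, $\tilde\pi$-almost everywhere,
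$$|x-z|^2\le\ell+O(\sqrt\eta),\qquad|m-\bar m|^2\le u^2-\tfrac14(\ell-2\eta)=O(\sqrt\eta).$$

Let $K_x$ be the density of a $\tau$-step from $x$. Then $\|K_m-K_{\bar m}\|_1=O(\eta^{1/4}/\sqrt t)\le\epsilon^2$. Completing the square gives the pointwise identity
$$K_{\bar m}=\exp\Big(\frac{|x-z|^2}{8(e^{2\tau}-1)}\Big)\sqrt{K_xK_z}\ \le\ 2e^{\ell/(16\tau)}\sqrt{K_xK_z}.$$
Integrate against $\tilde\pi$ and apply Cauchy–Schwarz. The outer marginals have densities at most $2\cdot\mathbf 1_{E_1}$ and $2\cdot\mathbf 1_{E_2}$, which proves (9).

**Step 3: the cutoff loses little.** Apply (9) to $X',Z'$ with $\tau=t$. This gives $T_t\rho_\kappa\le H+D$, where $H$ is the envelope, $D\ge0$, and $\|D\|_1\le\epsilon^2|\pi_\kappa|+o(1)$. By (6) and (8), $\|H\|_2^2\le16e^{\eta/(4t)}\le25$.

Where $\chi_\kappa<1$ we have $T_t\rho_\kappa>N/\epsilon$, and hence $T_t\rho_\kappa\le4\epsilon H^2/N+2D$. Therefore
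$$\int Q_\kappa^\pm1\ge(1-2\epsilon^2)|\pi_\kappa|-O(\epsilon/N).\tag{10}$$

**Step 4: a competitor's successes have separated midpoints.** Fix any classifier and put $R=(1+\epsilon)r$. Let $A_\pm$ be the set of points where it equals $\pm1$ on the whole ball of radius $R$. Then $\mathrm{dist}(A_+,A_-)\ge2R$.

Take $\tau=2t$. Let $H_+$ and $H_-$ be the envelopes in (9) for the pairs $(X'\cap A_+,Z')$ and $(X',Z'\cap A_-)$. We exchange partners among the four factors of $H_+H_-$, then use Cauchy–Schwarz, (6) and (8):
$$\begin{aligned}\langle H_+,H_-\rangle&\le16e^{\ell/(8\tau)}\,\langle T_\tau\mathbf 1_{A_+},T_\tau\mathbf 1_{A_-}\rangle^{1/2}\,\langle T_\tau\mathbf 1_{X'},T_\tau\mathbf 1_{Z'}\rangle^{1/2}\\&\le16\exp\Big(\frac{\ell+2\eta-4R^2}{16\tau}\Big)\le16e^{-r^2\epsilon/(8t)}=\frac{16\epsilon^4}{N^2}.\end{aligned}$$
The last inequality uses $\ell\le4r^2+2\eta$. Thus $\int\min\{H_+,H_-\}\le4\epsilon^2/N$.

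Put $\psi_\pm=T_tQ_\kappa^\pm(w_\pm\mathbf 1_{A_\pm})$. Since $w_\pm\le2/\epsilon$, we have $\psi_\pm\le(2/\epsilon)T_{2t}\rho_\kappa^\pm[\mathbf 1_{A_\pm}]$. By (9),
$$\int\min\{\psi_+,\psi_-\}=O\big(\epsilon|\pi_\kappa|+\epsilon/N\big).\tag{11}$$

**Step 5: using the tests.** Let $\psi_0=T_tQ_\kappa^\pm1$, which is the same for both signs. By (2),
$$\|T_tQ_\kappa^\pm w_\pm-\psi_0\|_1\le\frac\epsilon N+e^{-kt}\,\frac{2N}{\epsilon^2}\le\frac{3\epsilon}N.$$
As $\psi_\pm\le T_tQ_\kappa^\pm w_\pm$, this gives $\int\max\{\psi_+,\psi_-\}\le\int\psi_0+6\epsilon/N$. Together with (10) and (11),
$$\begin{aligned}\int\big[w_+(x)\mathbf 1_{A_+^c}(x)+w_-(z)\mathbf 1_{A_-^c}(z)\big]\,d\pi_\kappa&\ge2\int\psi_0-\int(\psi_++\psi_-)-\frac{6\epsilon}N\\&\ge|\pi_\kappa|-O\big(\epsilon|\pi_\kappa|+\epsilon/N\big).\end{aligned}$$

Sum over $\kappa$. The right side becomes $|\pi|-O(\epsilon)$, because $|\pi|\le1+s$. By (1), the left side becomes
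$$\int_{A_+^c}w_+\mu_++\int_{A_-^c}w_-\mu_-\le\int_{A_+^c}p_++\int_{A_-^c}p_-+2\epsilon+o(1).$$
The last two integrals add up to the classifier's robust error at radius $R$. ∎

### B.3 Proof of Lemma 3.5

Fix a classifier, and let $A_\pm$ be the closures of the sets where it is robustly $\pm1$ at radius $r$. Their distance is at least $2r$. Let $M$ be the value in (F3) for the measures $\gamma|_{A_\pm}$ and the distance $2(1+\epsilon)r$.

Removing Gaussian mass arbitrarily close to $M$ leaves compact subsets of $A_\pm$ more than $2(1+\epsilon)r$ apart. The nearest-set classifier is robust on them at radius $(1+\epsilon)r$. So it suffices to show that $M\le8\epsilon$.

Take a matching of mass $M$ and replace it by the optimal quadratic coupling of its marginals. All lengths are at least $2r$, and their average is at most $2(1+\epsilon)r$. So mass at least $M/2$ has $|x-z|-2r\le4r\epsilon$. The triangle inequality gives
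$$\big|d_{A_+}((1-u)x+uz)-2ru\big|\le|x-z|-2r.$$
By (F4), $\gamma\big(|d_{A_+}-2ru|\le4r\epsilon\big)\ge M/2$ for every $u\in[0,1]$. Integrating over $u$ gives $M/2\le4\epsilon$. ∎

### B.4 Proof of Theorem 3.2

Write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$. In this proof $o(1)$ refers to $d\to\infty$.

**A reference distribution.** The labels will depend only on $t$. Place $J=\lfloor1/(8r)\rfloor$ consecutive blocks $[t_j-4r,t_j+4r]$ inside $[-\frac12,\frac12]$, where $0.35\le\varphi\le0.4$. Put $y_j=(-1)^j$ and
$$n_j(s)=\begin{cases}\varphi(s+r)-1/5,&-3r\le s-t_j<-r,\\1/5,&|s-t_j|\le r,\\\varphi(s-r)-1/5,&r<s-t_j\le3r.\end{cases}$$
For each such $s$, place a *pair*: density $n_j(s)$ with label $y_j$ at $s+r$, and the same density with label $-y_j$ at $s-r$.

The pairs use exactly the density $\varphi$ on $|t-t_j|\le2r$, and at most $\varphi$ elsewhere. Give all remaining mass uniformly random labels. The randomized attack that moves each paired point to its $s$ makes the two classes identical, so under it every classifier has error $1/2$.

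**Planted distributions.** Let $a=1600r\epsilon\le r/2$, and let $k$ be the largest integer with $k\log k\le c/(r^2\epsilon)$. Let $B$ be an order-$k$ tensor with independent standard normal entries. Put
$$P(z)=\langle B,(z/|z|)^{\otimes k}\rangle,\qquad\psi(z)=\sin P(z).$$
Given $z$, on each window $|t-t_j-r|\le a$, move density $\psi(z)/10$ from label $-y_j$ to label $y_j$. Both densities were at least $0.15$ there, so this defines a distribution with Gaussian marginal.

**The learner gains nothing.** Suppose it draws $n\le d^{k/4}$ samples. Consider their $z$-parts together with two fresh points $z,z'$. With probability $1-o(1)$, all pairwise normalized inner products are at most $d^{-1/3}$ in absolute value.

The covariance of the $n+2$ values of $P$ is then within $(n+2)d^{-k/3}=o(1)$ of the identity in Frobenius norm. So these values are $o(1)$-close in total variation to independent standard normals.

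Under the same attack, the learner's output has error $\frac12+\mathbb E_z[\psi H]$, where $|H|\le1$ and $H$ is determined by the output. The second moment of the last term is $\mathbb E[\psi(z)\psi(z')H(z)H(z')]=o(1)$. Hence the output has robust error at least $\frac12-o(1)$ in probability.

The same near-independence shows that $\mathbb E_z\psi\to0$ and $\mathbb E_z\psi^2\to(1-e^{-2})/2>0.4$ in probability.

**A good classifier exists.** For orthonormal $u,v$, the derivative of $\langle B,u^{\otimes k}\rangle$ in direction $v$ is Gaussian with variance $k$. The increments of this process have standard deviation at most $k^2(|u-u'|+|v-v'|)$. Dudley's entropy bound shows that its expected supremum is at most
$$C\int_0^{2\sqrt k}\sqrt{d\log(Ck^2/\zeta)}\,d\zeta=O\big(\sqrt{dk\log k}\big).$$
So, with probability $0.99$, on $|z|\ge\sqrt d/2$ we have $a^2|\nabla\psi|^2\le Ca^2k\log k\le\epsilon$.

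Take the classifier that switches to $y_j$ as $t$ passes $t_j-a\psi(z)$. First count only its errors under perturbations of $t$. Under the reference distribution this error is exactly $1/2$: one member of each pair survives, as does half of the remaining mass.

In each window, label $-y_j$ never survives, while label $y_j$ survives on an interval of length $a(1+\psi(z))$. Planting therefore lowers the error by
$$\frac{Ja}{10}\,\mathbb E_z[\psi+\psi^2]\ge\frac{a}{400r}=4\epsilon.$$

Now allow all perturbations. For $|z|\ge\sqrt d/2+r$, this widens each of the $2J$ margins from $r$ to at most $r\sqrt{1+\epsilon}$. The total cost is at most $\epsilon+o(1)$. Thus $\mathsf{BAYES}_r\le\frac12-2\epsilon$ with probability at least $0.98$ over $B$. For some fixed $B$, the learner fails with probability greater than $1/3$. ∎
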